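# The Subspace Information Criterion for Arbitrary Learning Methods: Exact Conditions and Smallest Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Model selection calls for an estimate of the generalization error. The subspace information criterion (SIC) supplies one that is exactly unbiased for every noise distribution of known variance. Sugiyama and Müller (2002) established this for linear learning methods in arbitrary reproducing kernel Hilbert spaces, and asked for a rigorous extension to non-linear methods. Later extensions either fix the noise distribution or give only sufficient conditions on the method.

We give necessary and sufficient conditions for an unbiased criterion to exist when only the first $m$ noise moments are known. Both the learning method and the criterion may be non-linear and discontinuous. We treat independent noise with any kernel matrix, and identically distributed noise with an invertible kernel matrix. In the latter setting with known variance, we also determine the smallest worst-case bias for every learning method, within a factor of two that cannot be improved. For invertible kernel matrices it follows that robust, support vector and sparse regression have no unbiased criterion, even for noise arbitrarily close to Gaussian.

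**Keywords:** Generalization error, subspace information criterion, kernel regression, non-linear learning, unbiased estimators, minimax bias.

## 1. Introduction

A learning machine is judged by how close its result is to an unknown target function. To choose among learning machines, one has to estimate this distance from the training examples. With few examples, it is valuable to have estimates that rely neither on asymptotics nor on the shape of the noise distribution.

The $C_L$ statistic (Mallows, 1973) and SIC (Sugiyama and Ogawa, 2001) are estimates of this kind. Sugiyama and Müller (2002) carried SIC over to infinite dimensional reproducing kernel Hilbert spaces (RKHSs). Their main theorem says that the linear unbiased estimate underlying SIC exists exactly when the model lies in the span of the kernels at the sample points. The resulting criterion applies to linear learning methods. They left robust, support vector and sparse regression as an open problem.

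One line of later work assumes a known noise distribution. For Gaussian noise, the identity of Stein (1981) handles weakly differentiable methods; see Sugiyama (2007) for SIC and Eldar (2009) for inverse problems. Averkamp and Houdré (2006) and Raphan and Simoncelli (2011) treat other known distributions. Fathi et al. (2022) bound the bias of Stein's formula for non-Gaussian noise, and Tachella et al. (2025) allow an unknown noise level by constraining the divergence of the method.

A second line, closest to ours, restricts the method. In denoising, Batson and Royer (2019) need only independent centered noise if the $i$-th output does not depend on the $i$-th observation. Cha and Moon (2018, 2019) allow affine dependence when the variance is known, and quadratic dependence when the noise is also symmetric. These conditions are sufficient. To our knowledge, the full class of methods that admit an unbiased criterion has not been determined, nor has the bias that is unavoidable outside this class.

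This paper addresses both questions.

- For independent noise and any kernel matrix, Theorem 1 characterizes the methods that admit an unbiased criterion. The condition of Sugiyama and Müller is its special case for constant methods.
- For identically distributed noise and an invertible kernel matrix, the class is larger. Theorem 2 characterizes it, and Corollary 3 gives the criterion, which is unique.
- Theorem 5 bounds the smallest worst-case bias of every method from both sides, with optimal constants.

We set up the problem in Sections 2 and 3 and recall SIC in Section 4. Section 5 states the main results, Section 6 applies them, and Section 7 lists what remains open. All proofs are in the appendices. Table 1 collects the notation.

Table 1: Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal H$, $K(\cdot,\cdot)$ | RKHS and its kernel |
| $\mathbf K$ | Kernel matrix $(K(x_i,x_j))_{i,j=1}^\ell$ |
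| $\mathcal S_K$ | Span of $\{K(\cdot,x_i)\}_{i=1}^\ell$ |
| $z$, $\epsilon$, $y$ | Noiseless values, noise, observed values |
| $m$, $\kappa_k$ | Number of known moments, $k$-th noise cumulant |
| $\alpha(y)$ | Learned coefficient vector |
| $e_i$ | $i$-th standard basis vector of $\mathbb R^\ell$ |
| $J$, $B$ | Essential generalization error, smallest worst-case bias |

## 2. Problem Formulation

Let $\mathcal H$ be a real RKHS of any dimension, and fix sample points $x_1,\dots,x_\ell$. For an unknown $f\in\mathcal H$ we observe

$$y=z+\epsilon,\qquad z=(f(x_1),\dots,f(x_\ell))^\top .$$

The first $m\ge1$ moments of the noise are known. To exclude degenerate cases, we assume that they are the moments of some centered distribution with a density. They determine the cumulants $\kappa_1=0,\kappa_2,\dots,\kappa_m$. The case $m=2$, with $\kappa_2=\sigma^2$, is the setting of SIC. For $m=1$ the variance is unknown.

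Let $\mathcal P$ be the set of compactly supported distributions with these moments. Compact support only spares us integrability conditions; Section 5.3 discusses unbounded noise. We consider two noise models.

- **Model I.** The $\epsilon_i$ are independent, with unknown and possibly different distributions in $\mathcal P$.
- **Model II.** The $\epsilon_i$ are independent, with one unknown distribution $P\in\mathcal P$.

A *learning method* is a Borel map $y\mapsto\hat f_y\in\mathcal H$ that is bounded on bounded sets. Its essential generalization error is

$$J=\mathrm E\|\hat f-f\|_{\mathcal H}^2-\|f\|_{\mathcal H}^2=\mathrm E\|\hat f\|_{\mathcal H}^2-2\,\mathrm E\langle\hat f,f\rangle_{\mathcal H}.$$

A *criterion* is a Borel function $T(y)$ that is integrable throughout the model. It is *unbiased* if $\mathrm ET=J$ for every $f\in\mathcal H$ and all noise distributions in the model.

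Subtracting $\|f\|_{\mathcal H}^2$ loses nothing for model selection. Indeed, $J(\hat f_1)-J(\hat f_2)$ and $J(\hat f_1-\hat f_2)$ differ by the expectation of an observable quantity. Applied to $\hat f_1-\hat f_2$, our theorems therefore also decide when two methods can be compared without bias.

## 3. Regression Model and Learning Methods

We do not assume that $\hat f_y\in\mathcal S_K$. When this holds, we write

$$\hat f_y=\sum_{i=1}^\ell\alpha_i(y)K(\cdot,x_i).\tag{1}$$

Coefficient maps $\alpha$ are always Borel and locally bounded. The following families serve as examples.

### 3.1 Linear Methods

Here $\alpha=\mathbf Xy$ for a fixed matrix $\mathbf X$. Kernel ridge regression has $\mathbf X=(\mathbf K+\lambda\mathbf I)^{-1}$ with $\lambda>0$.

### 3.2 Robust and Support Vector Regression

For a convex loss $\rho:\mathbb R\to\mathbb R$ and $\lambda>0$, let $\alpha(y)$ minimize

$$\sum_i\rho\big(y_i-(\mathbf K\alpha)_i\big)+\frac\lambda2\alpha^\top\mathbf K\alpha.\tag{2}$$

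Huber's loss with threshold $c>0$ is $u^2/2$ for $|u|\le c$ and $c|u|-c^2/2$ otherwise. Support vector regression without offset uses $\rho(u)=\max(|u|-c,0)$.

### 3.3 Sparse Regression

For a penalty $\Omega\ge0$ with $\Omega(0)=0$, let $\alpha(y)$ be a Borel selection of minimizers of

$$\tfrac12\|y-\mathbf K\alpha\|^2+\Omega(\alpha).\tag{3}$$

The lasso uses $\Omega=\lambda\|\alpha\|_1$. Best subset selection uses $\lambda$ times the number of nonzero coefficients.

## 4. Subspace Information Criterion: Review

Let $\mathcal S\subset\mathcal H$ be spanned by $\varphi_1,\dots,\varphi_p$. Let $g$ be the orthogonal projection of $f$ onto $\mathcal S$, and let $\alpha^*$ be its minimum norm coefficient vector. Theorem 1 of Sugiyama and Müller (2002) states that $\alpha^*$ has a linear unbiased estimate if and only if $\mathcal S\subset\mathcal S_K$.

For $\mathcal S=\mathcal S_K$, a linear method and an invertible $\mathbf K$, they deduce that

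$$\mathrm{SIC}_{\mathrm e}=\alpha^\top\mathbf K\alpha-2\alpha^\top y+2\sigma^2\operatorname{tr}\mathbf X\tag{4}$$

is unbiased for $J$. Adding $y^\top\mathbf K^{-1}y-\sigma^2\operatorname{tr}\mathbf K^{-1}$, which is unbiased for $\|g\|_{\mathcal H}^2$, gives their estimate of $\mathrm E\|\hat f-g\|_{\mathcal H}^2$.

The last term of Eq.(4) equals $2\mathrm E[\epsilon^\top\alpha(y)]$, a covariance penalty in the sense of Efron (2004). For a non-linear method, it depends on $f$ and on the entire noise distribution. Estimating it is the main difficulty.

## 5. Subspace Information Criterion for Arbitrary Learning Methods

### 5.1 When an Unbiased Criterion Exists

We first place no condition on the kernel or the sample points.

**Theorem 1** *In Model I, a learning method $\hat f$ has an unbiased criterion if and only if there is a coefficient map $\alpha$ such that each $\alpha_i(y)$ is a polynomial of degree at most $m-1$ in $y_i$, and*

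$$\mathrm E\hat f=\mathrm E\sum_i\alpha_i(y)K(\cdot,x_i)\tag{5}$$

*for all targets and noise distributions. If $\mathbf K$ is invertible, Eq.(5) is equivalent to Eq.(1) holding for every $y$.*

Appendix B contains the proof. Eq.(5) is understood after taking inner products with arbitrary elements of $\mathcal H$. The dependence of $\alpha_i$ on the other observations is unrestricted.

For a constant method $\hat f\equiv\varphi$, the theorem says that $\langle\varphi,f\rangle_{\mathcal H}$ has an unbiased estimate exactly when $\varphi\in\mathcal S_K$. The vectors $\alpha^*$ and $(\langle\varphi_j,f\rangle_{\mathcal H})_j$ are linear functions of each other, so we recover the condition $\mathcal S\subset\mathcal S_K$ of Section 4.

For $\mathbf K=\mathbf I$, the cases $m=1$ and $m=2$ give converses to the coordinatewise conditions of Batson and Royer (2019) and Cha and Moon (2018). The sufficiency proof follows their argument. The necessity is new.

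If the noise variables share one distribution, contributions from different coordinates can cancel. The relevant quantity is then

$$D(y,t)=\sum_{i=1}^\ell\alpha_i(y+te_i).$$

**Theorem 2** *Let $\mathbf K$ be invertible. In Model II, a learning method has an unbiased criterion if and only if both of the following hold.*

*(R) $\hat f_y\in\mathcal S_K$ for every $y$.*

*(P) For every $y$, the function $t\mapsto D(y,t)$ is a polynomial of degree at most $m-1$.*

Appendix C contains the proof. The matrix $\mathbf K$ is invertible for every strictly positive definite kernel, such as the Gaussian kernel, at distinct sample points.

### 5.2 An Explicit Expression of the Criterion

In both theorems we can write $D(y,t)=\sum_{k=0}^{m-1}d_k(y)t^k$.

**Corollary 3** *Let $\alpha$ be as in Theorem 1 for Model I, or let it satisfy Eq.(1) and (P) for Model II. Then, for any $\mathbf K$,*

$$\mathrm{SIC}_m=\|\hat f\|_{\mathcal H}^2-2\alpha^\top y+2\sum_{k=1}^{m-1}\kappa_{k+1}d_k(y)\tag{6}$$

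*is unbiased. If $\mathbf K$ is invertible, it is the only unbiased criterion.*

For $m=2$, Eq.(6) replaces $\operatorname{tr}\mathbf X$ in Eq.(4) by

$$d_1(y)=\sum_i\big[\alpha_i(y+e_i)-\alpha_i(y)\big].$$

No derivatives are needed. Uniqueness is informative even for linear methods: any modification of $\mathrm{SIC}_{\mathrm e}$, for example to reduce its variance, must introduce bias.

### 5.3 Unbounded and Nearly Gaussian Noise

For methods of the form (1) with polynomial growth, Eq.(6) remains unbiased for unbounded noise with sufficiently many finite moments (Appendix C).

The necessity in Theorem 2 is also robust. It is already forced by small smooth perturbations of the $N(0,\sigma^2)$ density $\gamma$.

**Theorem 4** *Let $\mathbf K$ be invertible, let $\hat f$ be continuous with polynomial growth, and let $0<\delta<1$. Suppose that a Borel function $T$ is integrable and unbiased for every $f\in\mathcal H$ and every i.i.d. noise density $\gamma+u$ with*

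$$u\in C_c^\infty(\mathbb R),\qquad |u|\le\delta\gamma,\qquad\int t^ku(t)\,dt=0\quad(0\le k\le m).$$

*Then (R) and (P) hold.*

Appendix D contains the proof.

### 5.4 The Smallest Possible Bias

When the conditions fail, we ask how much bias has to be accepted. In Model II, define

$$B=\inf_T\ \sup_{f\in\mathcal H,\,P\in\mathcal P}|\mathrm ET-J|,$$

$$\Delta=\sup_{z\in\mathbb R^\ell,\ P,Q\in\mathcal P}\Big|\mathrm E\big[(\epsilon-\epsilon')^\top\alpha(z+\epsilon+\epsilon')\big]\Big|,$$

where $\epsilon\sim P^{\otimes\ell}$ and $\epsilon'\sim Q^{\otimes\ell}$ are independent.

An observer of $z+\epsilon+\epsilon'$ cannot tell which of the two random vectors is the noise and which belongs to the target. The number $\Delta$ measures the effect of this ambiguity on the covariance penalty. Up to a factor of two, it is the only obstruction.

**Theorem 5** *Let $\mathbf K$ be invertible and $m=2$. If (R) fails, then $B=\infty$. If (R) holds, then*

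$$\Delta\le B\le2\Delta,$$

*where infinite values are allowed. Each inequality is an equality for some method with $0<\Delta<\infty$.*

Appendix E contains the proof. The constants do not depend on the sample size, the kernel or the method.

## 6. Illustrative Examples

Throughout this section, $\mathbf K$ is invertible and the noise follows Model II. Non-existence in Model II implies non-existence in Model I.

### 6.1 Non-linear Methods with an Exact Criterion

Let $m=2$, $\ell\ge2$, and let $w$ be any locally bounded Borel function. The method

$$\alpha(y)=\mathbf Xy+w(y_1+y_2)(e_1-e_2)$$

satisfies (P), because the two terms containing $w$ cancel in $D$. Hence Eq.(4) remains exact, even if $w$ is discontinuous.

For $\ell=2$, the method $\alpha=(y_1^2,-y_2^2)^\top$ also satisfies (P), with $d_1=2(y_1-y_2)$. It violates the condition of Theorem 1, so the two noise models have different answers.

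### 6.2 Robust, Support Vector and Sparse Regression

For methods defined by penalized minimization, such cancellations cannot occur.

**Corollary 6** *Let $m\ge2$.*

*(a) The method (2) has an unbiased criterion if and only if $\rho$ is a polynomial of degree at most two.*

*(b) The method (3) has an unbiased criterion if and only if $\alpha$ is affine in $y$. In particular, the lasso and best subset selection have none.*

Appendix F contains the proof. Under the noise assumptions of SIC, the exactly unbiased extension sought by Sugiyama and Müller is thus impossible for all three methods they name. Knowing finitely many further moments does not help. Huber regression, support vector regression and the lasso are Lipschitz in $y$, so Theorem 4 gives the same conclusion for nearly Gaussian noise.

For Lipschitz losses, the smallest bias can be found exactly.

**Corollary 7** *Let $m=2$, let $\rho$ in Eq.(2) be convex and Lipschitz, and put $\Gamma=\sup_{z,P}\mathrm E[\epsilon^\top\alpha(z+\epsilon)]$. Then $B=\Delta=\Gamma$, and this bias is attained by*

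$$T=\alpha^\top\mathbf K\alpha-2\alpha^\top y+\Gamma.$$

*Let $\mathbf X=(\mathbf K+\lambda\mathbf I)^{-1}$. For Huber's loss with $c\ge\sigma\lambda\max_i\sum_j|\mathbf X_{ij}|$,*

$$B=\sigma^2\operatorname{tr}(\mathbf K+\lambda\mathbf I)^{-1}.$$

This is half of the correction term in Eq.(4), however large $c$ is. Stein's formula uses the correction $2\sigma^2\operatorname{div}\alpha$, and for this method its worst-case bias is at least $2B$ (Appendix F).

### 6.3 Unknown Noise Variance

For a linear method and $m=1$, condition (P) reads $\operatorname{tr}\mathbf X=0$. The trace of $(\mathbf K+\lambda\mathbf I)^{-1}$ is positive and strictly decreasing in $\lambda$. Hence neither the error of ridge regression nor the difference between the errors at two ridge parameters has an unbiased estimate. This is the counterpart of the classical fact that a saturated linear model has no unbiased variance estimate.

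## 7. Conclusions and Future Prospects

We have replaced the subspace condition behind SIC by necessary and sufficient conditions on arbitrary learning methods. When they hold, the criterion is explicit. When they fail, Theorem 5 gives the unavoidable bias for known variance and an invertible kernel matrix.

Two questions remain. For a singular kernel matrix in Model II we have only a sufficient condition. Also, our results concern bias, and do not bound the variance of a criterion or the error of the model it selects.

## Appendix A. Preliminaries

Let $\mathcal P_0$ consist of the finitely supported members of $\mathcal P$. Let $\mathcal M$ consist of the finitely supported *signed* measures with mass one and the prescribed $m$ moments. For a compactly supported finite signed measure $\mu$, put

$$(E_\mu w)(z)=\int w(z+\epsilon)\,\mu^{\otimes\ell}(d\epsilon).$$

On locally bounded Borel functions, these operators commute with translations and satisfy $E_\mu E_\nu=E_{\mu*\nu}$. For finitely supported measures this holds on all functions. We write $(\tau_i^tw)(z)=w(z+te_i)$.

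Part (a) of the next lemma follows the polynomial method of Halmos (1946) and Hoeffding (1977). Part (b) uses a Bézout identity, as in multichannel deconvolution (Berenstein and Patrick, 1990).

**Lemma 8** *(a) For $\mu\in\mathcal M$ there are $P_j\in\mathcal P_0$ and real $c_j$ with $\mu^{\otimes\ell}=\sum_{j=0}^\ell c_jP_j^{\otimes\ell}$. In particular, $\mu=\sum_jc_jP_j$.*

*(b) There are finitely many $P_j\in\mathcal P_0$ and finite linear combinations $R_j$ of translations such that*

$$\sum_jR_jE_{P_j}=\mathrm{id}.\tag{7}$$

*In particular, if $E_Pw=0$ on $\mathbb R^\ell$ for all $P\in\mathcal P_0$, then $w=0$.*

**Proof.** (a) The prescribed moment vector is an interior point of the convex hull of $\{(t,\dots,t^m):t\in\mathbb R\}$. Otherwise, separation would give a nonconstant nonnegative polynomial with integral zero against a density.

Hence the moment vector is a mixture, with positive weights, of the moment vector of the uniform distribution on $\operatorname{supp}\mu$ and another point of this convex hull. So some $P\in\mathcal P_0$ gives positive mass to every point of $\operatorname{supp}\mu$. Then $P+s(\mu-P)\in\mathcal P_0$ for small $|s|$. Its $\ell$-th tensor power is a polynomial of degree at most $\ell$ in $s$. Interpolate at $\ell+1$ small values and evaluate at $s=1$. The last assertion follows by taking a marginal.

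(b) Identify a finitely supported measure on $\{0,1,2,\dots\}$ with its generating polynomial. By Vandermonde's determinant, some $p_0\in\mathcal M$ is supported on $\{0,\dots,m\}$. The polynomials

$$p_j(x)=p_0(x)+j(x-1)^{m+1},\qquad j=0,\dots,\ell,$$

also represent members of $\mathcal M$. No two have a common complex root, since it would have to be $1$, and $p_j(1)=1$.

Each of $\ell$ complex numbers $x_1,\dots,x_\ell$ is therefore a root of at most one $p_j$. So the $\ell+1$ polynomials $\prod_{i=1}^\ell p_j(x_i)$ have no common zero. Hilbert's Nullstellensatz gives polynomials $q_j$ with $\sum_jq_j\prod_ip_j(x_i)=1$, and we may take real parts of their coefficients. Substitute $\tau_i^1$ for $x_i$ and apply (a). ■

We use two further facts. First, a polynomial $G$ of degree at most $m-1$ and a bounded real random variable $\xi$ satisfy

$$\mathrm E[\xi G(\xi)]=\sum_{k=0}^{m-1}\frac{\kappa_{k+1}(\xi)}{k!}\,\mathrm EG^{(k)}(\xi).\tag{8}$$

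For monomials this is the classical recursion between moments and cumulants (see also Barbour, 1986).

Second, if some criterion has bounded bias, then throughout the model

$$\mathrm E\langle\hat f,v\rangle_{\mathcal H}=0\qquad\text{for all }v\perp\mathcal S_K.\tag{9}$$

Indeed, replacing $f$ by $f+sv$ leaves the distribution of $y$ unchanged and changes $J$ by $-2s\,\mathrm E\langle\hat f,v\rangle_{\mathcal H}$, for every real $s$.

## Appendix B. Proof of Theorem 1

For singular $\mathbf K$, the coordinates of $z$ are linearly dependent, and we need an algebraic lemma. Claim (i) in its proof is known from the theory of power ideals (Ardila and Postnikov, 2010; Holtz and Ron, 2011). Rhoades et al. (2024) develop the analogue for differential forms, to which claim (ii) belongs. We prove both directly.

Let $\Xi=(\xi_1,\dots,\xi_n)$ be a list of linear forms on a finite dimensional real space $V$, with repetitions allowed. Put $\xi_S(z)=\prod_{j\in S}\xi_j(z)$ for $S\subset\{1,\dots,n\}$. Let $\mathcal A(\Xi)$ be the span of the polynomials $\xi_S$. Let $\mathcal B(\Xi)$ be the span of the $V^*$-valued polynomials $z\mapsto\xi_S(z)\,\xi_j$ with $j\notin S$.

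**Lemma 9** *If the components of a polynomial $p:V\to V^*$ and the function $z\mapsto\langle p(z),z\rangle$ all lie in $\mathcal A(\Xi)$, then $p\in\mathcal B(\Xi)$.*

**Proof.** For $0\ne v\in V$, let $n(v)$ be the number of $j$ with $\xi_j(v)\ne0$. Let $\deg_vq$ be the degree in $t$ of $q(z+tv)$, with $\deg_v0=-\infty$. We claim:

(i) $q\in\mathcal A(\Xi)$ if and only if $\deg_vq\le n(v)$ for all $v$.

(ii) $p\in\mathcal B(\Xi)$ if and only if $\deg_vp\le n(v)$ and $\deg_v\langle p,v\rangle\le n(v)-1$ for all $v$.

The generators satisfy these bounds. For the converses, we use induction on $n$. If all forms vanish, the bounds force $q$ to be constant and $p=0$. Otherwise, remove a nonzero form $\xi$ from the list to obtain $\Xi'$, and put $V_0=\ker\xi$. Note that division by $\xi(z)$ lowers $\deg_v$ by one when $\xi(v)\ne0$, and preserves it otherwise.

For (i), the restriction of $q$ to $V_0$ satisfies the bounds for $\Xi'|_{V_0}$. By induction, we may subtract an element of $\mathcal A(\Xi')$ so that $q$ vanishes on $V_0$. Then $q=\xi q'$, where $q'$ satisfies the bounds for $\Xi'$. Hence $q'\in\mathcal A(\Xi')$ and $q\in\mathcal A(\Xi)$.

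For (ii), restrict both the argument and the values of $p$ to $V_0$. By induction, we may subtract an element of $\mathcal B(\Xi')$ so that this restriction vanishes. Then $p(z)=q(z)\xi$ for $z\in V_0$, with $\deg_vq\le n(v)$ for $v\in V_0$. By (i), $q$ extends to some $\tilde q\in\mathcal A(\Xi')$. After subtracting $\tilde q(z)\xi\in\mathcal B(\Xi)$, the polynomial $p$ vanishes on $V_0$. So $p(z)=\xi(z)p'(z)$, where $p'$ satisfies the bounds for $\Xi'$. Hence $p'\in\mathcal B(\Xi')$ and $p\in\mathcal B(\Xi)$.

Finally, for $p$ as in the lemma,

$$t\langle p(z+tv),v\rangle=\langle p(z+tv),z+tv\rangle-\langle p(z+tv),z\rangle$$

has degree at most $n(v)$ in $t$. Thus (ii) applies. ■

**Sufficiency.** Apply Eq.(8) to $\alpha_i$ as a polynomial in $\epsilon_i$, conditionally on the other coordinates, and sum over $i$. This gives

$$\mathrm E[\epsilon^\top\alpha]=\sum_k\kappa_{k+1}\mathrm Ed_k.$$

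By Eq.(5), $\mathrm E\langle\hat f,f\rangle_{\mathcal H}=\mathrm E[\alpha^\top y]-\mathrm E[\epsilon^\top\alpha]$. Hence Eq.(6) is unbiased.

**Necessity.** Let $T$ be unbiased, and let $\hat g$ be the orthogonal projection of $\hat f$ onto $\mathcal S_K$. By Eq.(9), $\mathrm E\hat f=\mathrm E\hat g$.

Let $V\subset\mathbb R^\ell$ be the space of possible vectors $z$. Identify $\mathcal S_K$ with $V^*$ through $\langle\varphi,z\rangle=\langle\varphi,f\rangle_{\mathcal H}$, so that $K(\cdot,x_j)$ is the form $z\mapsto z_j$. The function $W=(\|\hat f\|_{\mathcal H}^2-T)/2$ satisfies

$$\int\big(W(y)-\langle\hat g_y,z\rangle\big)\prod_i\nu_i(dy_i)=0\tag{10}$$

whenever $z\in V$ and each $\nu_i$ is the translate by $z_i$ of a member of $\mathcal P_0$.

By Lemma 8(a) and multilinearity, translates of members of $\mathcal M$ are allowed too. By taking differences, any $\nu_i$ may also be a finitely supported signed measure that annihilates the polynomials of degree at most $m$.

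Let $L_0,\dots,L_m$ be the Lagrange polynomials for the nodes $0,\dots,m$, and let $\pi_i$ denote interpolation at these nodes in the variable $y_i$. Every function $w$ of $y$ decomposes as

$$w=\sum_{I\subset\{1,\dots,\ell\}}w_I,\qquad w_I=\prod_{i\in I}(1-\pi_i)\prod_{j\notin I}\pi_j\,w.$$

Let $\bar w_I(y_I,z)$ be the mean of $w_I$ over $y_j=z_j+\epsilon_j$, $j\notin I$, with $y_I$ fixed. It depends on the noise only through the known moments. As a function of $z$, it is a polynomial in the $z_j$, $j\notin I$, of degree at most $m$ in each.

Fix $I$ and $y_I$, and in Eq.(10) choose

$$\nu_i=\delta_{y_i}-\sum_aL_a(y_i)\delta_a\quad(i\in I),\qquad\nu_j=\sum_a\mathrm E[L_a(z_j+\epsilon_j)]\,\delta_a\quad(j\notin I).$$

These choices are allowed because interpolation is exact up to degree $m$. We obtain

$$\bar W_I(y_I,z)=\langle\bar g_I(y_I,z),z\rangle\qquad(z\in V),$$

where $\bar g_I$ is formed from $\hat g$.

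Now apply Lemma 9 to the list containing $m$ copies of each form $z_j$, $j\notin I$. It gives

$$\bar g_I(y_I,z)=\sum_{j\notin I}q_{j,I}(y_I,z)K(\cdot,x_j)\qquad(z\in V).$$

Here $q_{j,I}$ is a polynomial in the $z_k$, $k\notin I$, of degree at most $m$ in each and at most $m-1$ in $z_j$. All spaces involved are finite dimensional, so its coefficients can be chosen as fixed linear functions of those of $\bar g_I$. They are then Borel and locally bounded in $y_I$.

For each $r\le m$, a triangular linear system in the known moments gives a polynomial in $y_k$ of degree $r$ with mean $z_k^r$. Substitute these polynomials for the powers $z_k^r$ in $q_{j,I}$, and call the result $\alpha_{j,I}(y)$. By independence,

$$\mathrm E\Big[\sum_{j\notin I}\alpha_{j,I}K(\cdot,x_j)\,\Big|\,y_I\Big]=\bar g_I(y_I,z)=\mathrm E[\hat g_I\mid y_I].$$

Summing over $I$ shows that $\alpha_j=\sum_{I\not\ni j}\alpha_{j,I}$ satisfies Eq.(5) and has degree at most $m-1$ in $y_j$.

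If $\mathbf K$ is invertible, then $V=\mathbb R^\ell$, and Lemma 8(b) turns Eq.(5) into Eq.(1). ■

## Appendix C. Proofs of Theorem 2 and Corollary 3

**Reduction.** Let $\mathbf K$ be invertible, so that $z$ ranges over $\mathbb R^\ell$. By Eq.(9) and Lemma 8(b), the existence of a criterion with bounded bias implies (R). Given (R), write a criterion as

$$T=\|\hat f\|_{\mathcal H}^2-2\alpha^\top y+2U(y),$$

and put $C_\mu(z)=\int\epsilon^\top\alpha(z+\epsilon)\,\mu^{\otimes\ell}(d\epsilon)$. Then

$$\mathrm ET-J=2(E_PU-C_P)(z).\tag{11}$$

Splitting $(\epsilon+\epsilon')^\top\alpha$ into two terms gives

$$C_{\mu*\nu}=E_\nu C_\mu+E_\mu C_\nu.\tag{12}$$

The same splitting underlies the convolution rule of Averkamp and Houdré (2006, Theorem 1).

**Necessity of (P).** Suppose that $E_PU=C_P$ for all $P\in\mathcal P_0$. By Lemma 8(a), $E_\mu U=C_\mu$ for all $\mu\in\mathcal M$.

Let $\eta$ be a finitely supported signed measure that annihilates the polynomials of degree at most $m$. Put $\nu=\delta_0+s\eta$ for real $s$. For $P\in\mathcal P_0$ we have $P*\nu\in\mathcal M$, so Eq.(12) yields

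$$E_\nu C_P=E_\nu E_PU=C_{P*\nu}=E_\nu C_P+E_PC_\nu.$$

Thus $E_PC_\nu=0$ for all $P\in\mathcal P_0$, and $C_\nu=0$ by Lemma 8(b). The coefficient of $s$ in $C_\nu(z)$ is

$$\int tD(z,t)\,\eta(dt)=0.$$

Taking $\eta=\delta_t-\sum_aL_a(t)\delta_a$ shows that $tD(z,t)$ is a polynomial of degree at most $m$ in $t$. It vanishes at $0$. Hence, for $t\ne0$, $D(z,t)$ agrees with a polynomial of degree at most $m-1$.

It remains to include $t=0$. Write $\tau_i=\tau_i^1$ and

$$w_n=\sum_i(\tau_i)^n(\tau_i-1)^m\alpha_i.$$

Then $w_n(z)$ is the $m$-th forward difference of $D(z,\cdot)$ at $n$, so $w_n=0$ for $n\ge1$. Expand $\prod_j(x-\tau_j)=\sum_nc_nx^n$. Substituting $x=\tau_i$ gives zero for each $i$, and hence $\sum_nc_nw_n=0$. The operator $c_0=\pm\tau_1\cdots\tau_\ell$ is invertible, so $w_0=0$. This says that $D(z,0)$ lies on the polynomial through $D(z,1),\dots,D(z,m)$, which proves (P).

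**Sufficiency.** Here $\mathbf K$ may be singular. Assume Eq.(1) and (P), and let $P$ be any compactly supported distribution. Put $a_i=\int\tau_i^t\,P(dt)$ and

$$G(\cdot,t)=\sum_i\tau_i^t\prod_{j\ne i}a_j\,\alpha_i.$$

By definition,

$$C_P=\int tG(\cdot,t)\,P(dt),\qquad\int G(\cdot,t+s)\,P(dt)=E_PD(\cdot,s).\tag{13}$$

Let $b_r$ be the $r$-th elementary symmetric polynomial in the commuting operators $a_1,\dots,a_\ell$. The identity

$$\prod_{j\ne i}a_j=\sum_{k=0}^{\ell-1}(-1)^kb_{\ell-1-k}\,a_i^k$$

has coefficients that do not depend on $i$. Therefore

$$G(\cdot,t)=\sum_{k=0}^{\ell-1}(-1)^kb_{\ell-1-k}\int D(\cdot,t+s)\,P^{*k}(ds).$$

The $d_k$ are linear combinations of $D(\cdot,0),\dots,D(\cdot,m-1)$, so they are Borel and locally bounded. It follows that $G$ is a polynomial of degree at most $m-1$ in $t$.

Apply Eq.(8) to the first formula in Eq.(13), and differentiate the second formula $k$ times at $s=0$. The result is

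$$C_P=\sum_{k=0}^{m-1}\kappa_{k+1}(P)\,E_Pd_k.\tag{14}$$

For $P\in\mathcal P$, Eqs.(11) and (14) show that Eq.(6) is unbiased. Model I was treated in Appendix B.

**Uniqueness.** For invertible $\mathbf K$, apply Lemma 8(b) to the difference of two unbiased criteria. ■

Eq.(14) holds for every compactly supported $P$, whatever its moments. For unbounded noise, condition $P$ on $[-n,n]$ and let $n\to\infty$. If $\|\alpha(y)\|\le c(1+\|y\|)^r$ and the noise has a finite moment of order $\max(m,2r,r+1)$, dominated convergence preserves Eq.(14), and $J$ is finite. In Model I, the conditional argument of Appendix B applies directly under the same assumptions.

## Appendix D. Proof of Theorem 4

We take the prescribed moments to be those of $\gamma$. Eq.(9) holds under Gaussian noise for every $z$. Completeness of the Gaussian location family and continuity of $\hat f$ give (R).

By Eq.(11), $E_pU=C_p$ for the admitted densities $p=\gamma+u$. For any $u\in C_c^\infty$ with vanishing moments of orders $0,\dots,m$, the perturbation $su$ is admitted for small $|s|$. Both sides of the identity are polynomials in $s$, so it holds without the bound $|u|\le\delta\gamma$.

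Next let $q\in C_c^\infty$ have the same moments of orders $0,\dots,m$ as $\gamma$. Choose $\psi_k\in C_c^\infty$ with $\int t^j\psi_k\,dt=\delta_{jk}$ for $0\le j,k\le m$. Choose compactly supported smooth cutoffs $0\le\chi_n\le1$ equal to one on $[-n,n]$, and put

$$q_n=q+(1-\chi_n)\gamma-\sum_{k=0}^m\psi_k\int t^k(1-\chi_n)\gamma\,dt.$$

Then $q_n-\gamma$ lies in $C_c^\infty$ and has vanishing moments. Moreover, $q_n\to q$ pointwise, and $|q_n|\le c\gamma$ with $c$ independent of $n$. Since $U(z+\cdot)$ is integrable under Gaussian noise, dominated convergence gives $E_qU=C_q$.

The function $U$ is locally integrable. Convolving the last identity in $z$ with a compactly supported mollifier gives the same identity for smooth functions $\tilde U$ and $\tilde\alpha$.

For $P\in\mathcal P_0$, take $q=P*(s^{-1}\psi_0(\cdot/s))$, which has the required moments, and let $s\downarrow0$. We obtain $E_P\tilde U=C_P$, with $C_P$ formed from $\tilde\alpha$. By Appendix C, $\tilde\alpha$ satisfies (P).

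As the mollifier shrinks, $\tilde\alpha\to\alpha$ pointwise. A pointwise limit of polynomials of degree at most $m-1$ is again such a polynomial, so $\alpha$ satisfies (P). ■

## Appendix E. Proof of Theorem 5

Appendix C shows that $B<\infty$ implies (R). Assume (R). In the supremum norm on $\mathbb R^\ell$,

$$B=2\inf_U\sup_P\|E_PU-C_P\|_\infty,\qquad\Delta=\sup_{P,Q}\|E_QC_P-E_PC_Q\|_\infty.$$

**Lower bound.** Suppose that $\|E_PU-C_P\|_\infty\le b<\infty$ for all $P$. By Eq.(7), $U$ is locally bounded, so $E_PE_QU=E_QE_PU$. Thus

$$E_QC_P-E_PC_Q=E_Q(C_P-E_PU)-E_P(C_Q-E_QU),$$

and $\Delta\le2b$. This proves $\Delta\le B$.

**Upper bound.** Assume $\Delta<\infty$. We first construct a criterion with bounded bias, and then correct it.

With $R_j$ and $P_j$ from Eq.(7), put $U_0=\sum_jR_jC_{P_j}$. Its residual is

$$F_P:=C_P-E_PU_0=\sum_jR_j\big(E_{P_j}C_P-E_PC_{P_j}\big).$$

Hence $\|F_P\|_\infty\le r\Delta$, where $r$ is the sum of the absolute values of all coefficients of the $R_j$.

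The constant $r$ depends on $\ell$. To remove it, we use rare large values, a device familiar from Bahadur and Savage (1956). Let

$$Q_n=(1-n^{-2})\delta_0+\tfrac12n^{-2}(\delta_{n\sigma}+\delta_{-n\sigma})\in\mathcal P.$$

Every bounded $w$ satisfies $\|E_{Q_n}w-w\|_\infty\le2\ell n^{-2}\|w\|_\infty$. For $U_n=U_0+F_{Q_n}$ we have

$$C_P-E_PU_n=F_P-E_PF_{Q_n}=(F_P-E_{Q_n}F_P)+(E_{Q_n}C_P-E_PC_{Q_n}).$$

The norm of this function is at most $(1+2\ell rn^{-2})\Delta$, uniformly in $P$. Letting $n\to\infty$ gives $B\le2\Delta$.

**Sharpness.** Corollary 7 gives $B=\Delta$ for Huber regression; its proof uses only the lower bound above.

For the other equality, let $\ell=1$ and $\alpha(y)=\cos(\omega y)$ with $\omega=\pi/(2\sigma)$. Put

$$\phi_P=\mathrm Ee^{\mathrm i\omega\epsilon},\qquad\theta_P=\sigma^{-1}\mathrm E[\epsilon e^{\mathrm i\omega\epsilon}].$$

The functions $1$ and $\epsilon/\sigma$ are orthonormal in $L^2(P)$, so $|\phi_P|^2+|\theta_P|^2\le1$ by Bessel's inequality. The Cauchy–Schwarz inequality then gives

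$$\Delta\le\sigma\sup_{P,Q}|\theta_P\phi_Q-\phi_P\theta_Q|\le\sigma.$$

Suppose that $\|E_PU-C_P\|_\infty\le b<\infty$ for all $P$. Since $|C_P|\le\sigma$, Eq.(7) shows that $U$ is bounded. Take $P=(\delta_\sigma+\delta_{-\sigma})/2$ and $z_k=(2k+1)\sigma$. Then

$$C_P(z_k)=-(-1)^k\sigma,\qquad E_PU(z_k)=\tfrac12\big[U(2k\sigma)+U((2k+2)\sigma)\big].$$

In the alternating sum, the terms containing $U$ telescope:

$$Nb\ge\sum_{k=0}^{N-1}(-1)^k(E_PU-C_P)(z_k)\ge N\sigma-\|U\|_\infty.$$

Letting $N\to\infty$ gives $b\ge\sigma$. Hence $2\sigma\le B\le2\Delta\le2\sigma$. ■

## Appendix F. Proofs of Corollaries 6 and 7

**Lemma 10** *Let $\Phi:\mathbb R^\ell\to\mathbb R$ be convex, and let $\mathbf M$ be positive definite. Suppose that $\alpha=\mathbf M\nabla\Phi$ almost everywhere and $\|\alpha(y)\|\le c(1+\|y\|)$. If (P) holds, then $\Phi$ is a polynomial of degree at most two.*

**Proof.** For $k\ge m$, (P) gives $\sum_i(\tau_i^s-1)^k\alpha_i=0$. Divide by $s^k$ and let $s\to0$. Then $\sum_i\partial_i^k\alpha_i=0$ in the sense of distributions. The function $\Phi$ is tempered, and its Fourier transform satisfies

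$$\Big(\sum_i\omega_i^k(\mathbf M\omega)_i\Big)\widehat\Phi=0\qquad(k\ge m).$$

Fix $\omega^0\ne0$. By interpolation, there is a polynomial $\theta(s)$ divisible by $s^m$ with $\theta(\omega^0_i)=\omega^0_i$ for all $i$. The polynomial $\sum_i\theta(\omega_i)(\mathbf M\omega)_i$ annihilates $\widehat\Phi$, and its value at $\omega^0$ is $(\omega^0)^\top\mathbf M\omega^0>0$.

Thus $\widehat\Phi$ is supported at the origin, so $\Phi$ is a polynomial. The growth bound limits its degree to two. ■

**Proof of Corollary 6.** Affine maps satisfy (P) for $m\ge2$, and a loss of degree at most two gives an affine map. It remains to prove the converses.

(a) With $u=y-\mathbf K\alpha$, the minimum of Eq.(2) is

$$\Phi(y)=\min_u\Big[\sum_i\rho(u_i)+\frac\lambda2(y-u)^\top\mathbf K^{-1}(y-u)\Big].$$

This is a Moreau envelope. It is convex and differentiable, with Lipschitz gradient $\lambda\mathbf K^{-1}(y-u)=\lambda\alpha$ (Moreau, 1965). If an unbiased criterion exists, then $\alpha$ is affine by Theorem 2 and Lemma 10.

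The minimizer is characterized by $\lambda\alpha_i\in\partial\rho(u_i)$ for all $i$. Let $\mathcal G\subset\mathbb R^2$ be the graph of $\partial\rho$. The map $y\mapsto(u_i,\lambda\alpha_i)_i$ is a bijection from $\mathbb R^\ell$ onto $\mathcal G^\ell$, with inverse given by $y=u+\mathbf K\alpha$. Since the map is affine, $\mathcal G$ is a line. The line is not vertical, because $\partial\rho$ is nonempty everywhere. Hence $\rho'$ is affine.

(b) Put

$$\Phi(y)=\sup_a\big[y^\top\mathbf Ka-\tfrac12\|\mathbf Ka\|^2-\Omega(a)\big].$$

This function is finite and convex, and $\mathbf K\alpha(y)\in\partial\Phi(y)$ for every $y$. So $\alpha=\mathbf K^{-1}\nabla\Phi$ almost everywhere. Comparison with $a=0$ gives $\|\mathbf K\alpha(y)\|\le2\|y\|$.

If an unbiased criterion exists, then $\Phi$ is a polynomial of degree at most two by Theorem 2 and Lemma 10. It is therefore differentiable everywhere, and $\alpha$ is affine.

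The lasso and best subset selection vanish near $y=0$, but not at $y=s\mathbf Ke_1$ for large $s$. So they are not affine. ■

**Proof of Corollary 7.** The map $\alpha$ is bounded, since $\lambda\alpha_i\in\partial\rho(u_i)$. It is monotone, since it is the gradient of a convex function. Hence

$$C_P(z)=\mathrm E\big[\epsilon^\top(\alpha(z+\epsilon)-\alpha(z))\big]\in[0,\Gamma],\qquad\Gamma<\infty.$$

The choice $U=\Gamma/2$ in Eq.(11) gives bias at most $\Gamma$, so $B\le\Gamma$.

For $Q_n$ as in Appendix E, boundedness of $\alpha$ gives $\|C_{Q_n}\|_\infty=O(1/n)$. Thus $E_{Q_n}C_P-E_PC_{Q_n}\to C_P$ uniformly, and $\Delta\ge\Gamma$. Together with $\Delta\le B$, this proves $B=\Delta=\Gamma$.

For Huber's loss, let $a$ and $b$ be the increments of $\alpha$ and $u$ between $z$ and $z+\epsilon$, so that $\epsilon=b+\mathbf Ka$. The function $\rho'$ is nondecreasing and 1-Lipschitz, which gives $a_ib_i\ge\lambda a_i^2$. Therefore $a^\top\mathbf X^{-1}a\le a^\top\epsilon$. By the Cauchy–Schwarz inequality,

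$$(a^\top\epsilon)^2\le(a^\top\mathbf X^{-1}a)(\epsilon^\top\mathbf X\epsilon)\le(a^\top\epsilon)(\epsilon^\top\mathbf X\epsilon).$$

Hence $a^\top\epsilon\le\epsilon^\top\mathbf X\epsilon$, and $\Gamma\le\sigma^2\operatorname{tr}\mathbf X$.

If all $|y_i|\le\sigma$, the ridge residual $\lambda\mathbf Xy$ has entries in $[-c,c]$. Then $\mathbf Xy$ satisfies the optimality condition, so $\alpha(y)=\mathbf Xy$. Taking $z=0$ and noise equal to $\pm\sigma$ with equal probabilities gives $\Gamma=\sigma^2\operatorname{tr}\mathbf X$. ■

Stein's formula corresponds to $U=\sigma^2\operatorname{div}\alpha$, with any bounded convention at points of non-differentiability. At $z=0$ we have $E_{Q_n}U\to\sigma^2\operatorname{tr}\mathbf X$ and $C_{Q_n}\to0$. By Eq.(11), its bias tends to $2B$.

## References

F. Ardila and A. Postnikov. Combinatorics and geometry of power ideals. *Transactions of the American Mathematical Society*, 362:4357–4384, 2010.

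R. Averkamp and C. Houdré. Stein estimation for infinitely divisible laws. *ESAIM: Probability and Statistics*, 10:269–276, 2006.

R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27:1115–1122, 1956.

A. D. Barbour. Asymptotic expansions based on smooth functions in the central limit theorem. *Probability Theory and Related Fields*, 72:289–303, 1986.

J. Batson and L. Royer. Noise2Self: Blind denoising by self-supervision. In *International Conference on Machine Learning*, 2019.

C. A. Berenstein and E. V. Patrick. Exact deconvolution for multiple convolution operators: An overview, plus performance characterizations for imaging sensors. *Proceedings of the IEEE*, 78:723–734, 1990.

S. Cha and T. Moon. Neural adaptive image denoiser. In *International Conference on Acoustics, Speech and Signal Processing*, 2018.

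S. Cha and T. Moon. Fully convolutional pixel adaptive image denoiser. In *International Conference on Computer Vision*, 2019.

B. Efron. The estimation of prediction error: Covariance penalties and cross-validation. *Journal of the American Statistical Association*, 99:619–632, 2004.

Y. C. Eldar. Generalized SURE for exponential families: Applications to regularization. *IEEE Transactions on Signal Processing*, 57:471–481, 2009.

M. Fathi, L. Goldstein, G. Reinert, and A. Saumard. Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Annals of Statistics*, 50(5), 2022.

P. R. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17:34–43, 1946.

W. Hoeffding. Some incomplete and boundedly complete families of distributions. *Annals of Statistics*, 5:278–291, 1977.

O. Holtz and A. Ron. Zonotopal algebra. *Advances in Mathematics*, 227:847–894, 2011.

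C. L. Mallows. Some comments on $C_P$. *Technometrics*, 15:661–675, 1973.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

M. Raphan and E. P. Simoncelli. Least squares estimation without priors or supervision. *Neural Computation*, 23:374–420, 2011.

B. Rhoades, V. Tewari, and A. Wilson. Tutte polynomials in superspace. Preprint, 2024.

C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151, 1981.

M. Sugiyama. Generalization error estimation for non-linear learning methods. *IEICE Transactions on Fundamentals*, E90-A(7), 2007.

M. Sugiyama and K.-R. Müller. The subspace information criterion for infinite dimensional hypothesis spaces. *Journal of Machine Learning Research*, 3:323–359, 2002.

M. Sugiyama and H. Ogawa. Subspace information criterion for model selection. *Neural Computation*, 13:1863–1889, 2001.

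J. Tachella, M. Davies, and L. Jacques. UNSURE: Self-supervised learning with unknown noise level and Stein's unbiased risk estimate. In *International Conference on Learning Representations*, 2025.
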